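# Exact Rates of Co-clustering in Nonparametric Bayesian Biclustering of Mixed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation**: Nested Poisson–Dirichlet models cluster $p$ covariates of mixed type that are measured on $n\ll p$ subjects. The available theory asserts that co-clustering is consistent once $p$ exceeds an unspecified sequence $p_n$. The rate of convergence was left open by Jha (2018).

**Results**: We find the exact exponential rate for binary, ordinal, count, proportion and continuous covariates. For $p\ge e^{r_*n}$, with $r_*$ explicit, the posterior has the error exponent of an oracle who knows every latent vector and weight. This holds even for binary data, whose mixing measure is not identifiable. The exponent is constant in the discount parameter $d$ up to $d=1/2$ and strictly decreasing afterwards. For subexponential $p\ge n\log^5n$ the exponent is a strictly smaller Chernoff information. For intermediate $p$ we give two-sided bounds, which coincide for the Dirichlet process and, for $d>0$, under an explicit condition. The posterior attains these rates for almost every value of the unknown hyperparameters.

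## 1 Introduction

Guha and Baladandayuthapani (2016) cluster the columns of a data matrix with a Poisson–Dirichlet process (PDP), and cluster the entries of the latent vectors with a nested Dirichlet process (DP). Jha (2018) carries the model over to mixed data under the name *Gen-VariScan*. Both papers state that the co-clustering of a fixed set of covariates is consistent as $n\to\infty$, provided $p>p_n$.

Such a statement leaves three practical questions. How fast does the error fall with the number of subjects? How large must $p_n$ be? How much does a pair of covariates gain from the rest of the matrix? The first is posed at the end of Jha (2018).

### 1.1 Challenges in finding the rate

The law of a binary column has $2^n-1$ parameters, while the mixing measure has infinitely many atoms. The measure is therefore not identifiable, however large $p$ is (compare Gyllenberg et al., 1994). Moreover, a PDP has clusters of every size, and the small ones cannot be located. Finally, the error is exponentially small, so all remaining unknowns must be handled with a failure probability that is smaller still.

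### 1.2 Current results and their limitations

Miller and Harrison (2014) and Ascolani et al. (2023) study the number of clusters in fixed dimension. Chandra et al. (2023) let the dimension grow with a fixed number of items, and show that the posterior partition can degenerate. Johndrow et al. (2018) give limits on the recovery of very small clusters.

For finite mixtures, Dreveton et al. (2024) express the optimal misclustering rate through a Chernoff information. Chachamovitz and Weinberger (2026) bound the error exponent for clustering noisy copies of a fixed number of random sequences. To our knowledge, no exact exponent is available for a posterior with infinitely many clusters.

### 1.3 Contributions

We 1) bound the exponent of every clustering method, 2) construct rules that attain the bound without identifying the mixing measure, and 3) show that the Gen-VariScan posterior does as well as these rules. The main new tool is an *envelope* of the mixture. The data determine it on the exponential scale, and its isolated peaks are true atoms.

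We borrow the fractional moment bound of Gallager (1965), the comparison sets of Yatracos (1985), and the familiar exchangeability of the truth with a posterior draw.

Section 2 gives the model and Section 3 defines the exponents. Section 4 states the theorems, Section 5 works an example, and Section 6 concludes. Proofs are in the Appendix.

## 2 Model

### 2.1 Allocation Variables and Latent Vectors

Let $w_1\ge w_2\ge\cdots$ be positive weights with sum one, and let $G$ be a law on $\mathbb R$. The allocation variables $c_1,\dots,c_p$ are i.i.d. with law $w$. The latent vectors $\theta_1,\theta_2,\dots\in\mathbb R^n$ have i.i.d. entries with law $G$. We write $F=(G,w,(\theta_k))$.

Under the prior, $w$ is the ranked sequence of $\mathrm{PDP}(M_1,d)$ weights, with $M_1>0$ and $d\sim\frac12\delta_0+\frac12U(0,1)$. Independently, $G$ is a DP with a normal base distribution.

### 2.2 Data Types

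Given these variables, the entries $x_{ij}$ are independent with densities $K_j(\cdot\mid\theta_{ic_j})$. The kernel depends on the type of column $j$:

- binary or ordinal probit, with fixed cut points;
- Poisson with mean $e^\theta$;
- $N(\theta,\tau^2)$;
- beta with mean $e^\theta/(1+e^\theta)$ and dispersion $\varphi$.

As in the true model of Jha (2018, Section 5), there are no column intercepts. We treat the cut points, $\tau$ and $\varphi$ as known. Each kernel is positive, and each nontrivial probability $P_\theta(x\le c)$ is continuous and strictly decreasing in $\theta$.

## 3 Error Exponents

Consider columns 1 and 2, and suppose that $G$ is not a point mass. For $0<s\le1$ put

$$m_{j,s}(x)=\Big(\int K_j(x\mid\theta)^s\,dG\Big)^{1/s},\quad m_j=m_{j,1},\quad m_{12}(x,y)=\int K_1(x\mid\theta)K_2(y\mid\theta)\,dG,$$

$$\Phi_j(\lambda,s)=\iint K_j(x\mid\theta)^{1-\lambda}\,m_{j,s}(x)^\lambda\,dG\,dx .$$

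**Definition 3.1.** With $\sigma=\max(d,\frac12)$, let

$$\begin{aligned}
A_j&=\max_{0\le\lambda\le\sigma}\{-\log\Phi_j(\lambda,\sigma)\},\\
B_j(r)&=\max_{0\le\lambda\le1}\{\lambda(1-d)r-\log\Phi_j(\lambda,1)\},\\
C(r)&=\max_{0\le\lambda\le1}\Big\{(2-2d+\lambda d)r-\log\iint m_{12}^\lambda(m_1m_2)^{1-\lambda}\Big\}.
\end{aligned}$$

Set $E_\infty=E(\infty)=\min(A_1,A_2)$ and

$$E(r)=\min\{C(r),\,B_1(r),\,B_2(r),\,E_\infty\}.$$

Also let $H=\max_t\{-\log\int e^{-\mathrm{KL}(K_t(\cdot\mid\theta)\,\|\,m_t)}dG\}$, where $t$ ranges over the data types present in the matrix.

Here $r$ stands for $(\log p)/n$. The term $C$ describes confusion of a cluster of size two with two singletons. The term $B_j$ describes confusion of a member of a large cluster with a singleton. The term $A_j$ describes confusion of a large cluster with all its rivals.

**Fact 3.1.**

1. For $d\le\frac12$, $A_j=-\log\int\big(\int\sqrt{K_j(x\mid\theta)}\,dG\big)^2dx$, which is Gallager's cutoff rate. On $[\frac12,1)$, $A_j$ is strictly decreasing in $d$.
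2. $0<E(0)=C(0)<\min(E_\infty,H)$.
3. $E$ is continuous and nondecreasing, and $E(r)=E_\infty$ for $r\ge r_*:=E_\infty/(1-d)$.

**Proof.** See Appendix A.1.

## 4 Clustering Rates

**True model.** The data follow Section 2 with $(G,w)$ fixed. We assume:

1. $G$ is not a point mass.
2. The weights have *index* $d\in[0,1)$: $\log k/\log(1/w_k)\to d$ and $\log w_{k+1}/\log w_k\to1$.
3. The set of data types is fixed, and each occupies a fraction of the columns that is bounded away from zero.
4. $p\ge n\log^5n$ and $(\log p)/n\to r\in[0,\infty]$.

The first two assumptions hold almost surely under the prior. Indeed, $k^{1/d}w_k$ has a positive limit for $d>0$, and $\log w_k\sim-k/M_1$ for $d=0$ (Kingman, 1975; Pitman and Yor, 1997).

Let $Z=1\{c_1=c_2\}$. Denote by $e_n$ the expected posterior probability of the wrong value of $Z$. Denote by $e_n^*$ the smallest error probability of any rule that is given the data and $(G,w)$. Both average over allocations, latent vectors and noise. A posterior draw is a randomized rule, so $e_n\ge e_n^*$.

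**Theorem 4.1.** Let $\underline E(r)$ be the largest of

- (a) $\min\{E_\infty,(1-d)r\}$;
- (b) $\sup\min\{E(r'),H-dr'\}$, over finite $r'\in[0,r]$;
- (c) $E((1-d)r)$, included only when $d<\frac12$.

For every $(G,w)$ as above,

$$e^{-nE(r)-o(n)}\le e_n^*\le e^{-n\underline E(r)+o(n)}.$$

For each given sequence $p=p(n)$, the same bounds hold for $e_n$ at prior-almost every $(G,d,w)$.

**Proof.** See Appendix A.2–A.6.

**Theorem 4.2.** For every $(G,w)$ as above $e_n^*=e^{-nE(r)+o(n)}$, and prior-almost surely $e_n=e^{-nE(r)+o(n)}$, in each of the following cases.

1. Any $d$, and $r_*\le r\le\infty$. The exponent is $E_\infty$.
2. Any $d$, and $E(r)+dr\le H$. This covers all small $r$. At $r=0$ the exponent is $C(0)$.
3. $d=0$, and any $r$.
4. $E_\infty\le(1-d)H$, and any $r$.

**Proof.** Cases 1, 2 and 3 follow from (a), (b) and (c) respectively, together with Fact 3.1. In case 4, every $r\le r_*$ satisfies $E(r)+dr\le E_\infty+dr_*=r_*\le H$. So case 1 or case 2 applies. ∎

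Now let $\mathcal L$ be a fixed set of covariates, and let $\chi_{\mathcal L}$ be the fraction of its pairs that are correctly co-clustered. The posterior probability of $\chi_{\mathcal L}<1$ lies between the maximum and the sum of the pairwise errors. Its exponent is therefore the smallest pairwise exponent.

Thus $p_n=n\log^5n$ already gives exponentially fast consistency. Exponentially many covariates are necessary and sufficient for the oracle exponent.

## 5 A Benchmark Calculation

Take continuous columns and $G=N(\mu_2,\tau_2^2)$, and put $\nu=\tau_2^2/\tau^2$ and $\varrho=\nu/(1+\nu)$. For $d\le\frac12$, Gaussian integration gives

$$E_\infty=\tfrac12\log(1+\nu/2),\qquad H=\tfrac12\{\log(1+2\nu)-\varrho\},$$

$$C(0)=\max_{0\le u\le1}\tfrac12\{\log(1-u^2\varrho^2)-u\log(1-\varrho^2)\}.$$

As $\nu\to0$, we have $C(0)\sim\nu^2/8$ and $E_\infty\sim\nu/4$. The gain from the other covariates can thus be an arbitrarily large factor in the exponent.

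The simulation in Jha (2018) uses $\tau=2.14$, $\tau_2^2=2.2$ and $d=0.3$. With $G$ equal to its base distribution, $C(0)\approx0.014$, $E_\infty\approx0.108$ and $(1-d)H\approx0.122$. Case 4 then gives the exponent of $e_n^*$ for every $r$.

## 6 Conclusion/Discussion

We have determined the rate of co-clustering for all five data types and every discount parameter, both in the large-$p$ regime of the earlier consistency theorems and for subexponential $p$.

Two limitations remain. If $d>0$ and $E_\infty>(1-d)H$, our bounds may differ for intermediate $r<r_*$, and we do not know the exponent there. Also, the statement about the posterior holds for prior-almost every truth, whereas the statement about $e_n^*$ holds for every truth satisfying the assumptions.

## Appendix

We write $a\lesssim b$ for $a\le e^{o(n)}b$, where the $o(n)$ is deterministic and uniform in all points and indices. We write $a\approx b$ when this holds in both directions. An event is *negligible* if its probability is $O(e^{-\kappa n})$ for every $\kappa$. The letters $c,\kappa$ denote positive constants.

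Kernels and the functions $m$ are extended to vectors as products. We put $K_{j,k}=K_j(\cdot\mid\theta_k)$, $f_j=\sum_kw_kK_{j,k}$ and $f_{j,-k}=f_j-w_kK_{j,k}$. The index $j$ is dropped when the type is fixed.

### A.1 Proof of Fact 3.1

The function $\psi(\lambda)=\Phi(\lambda,\lambda)$ is strictly convex and symmetric about $\frac12$. Since $m_s$ increases with $s$, we have $\Phi(\lambda,\frac12)\ge\psi(\lambda)\ge\psi(\frac12)$ for $\lambda\le\frac12$. This gives the formula in part 1.

Let $\frac12\le\sigma<\sigma'\le1$ and $0<\lambda\le\sigma'$. If $\lambda\le\sigma$, then $\Phi(\lambda,\sigma')>\Phi(\lambda,\sigma)$. Otherwise $\Phi(\lambda,\sigma')\ge\psi(\lambda)>\Phi(\sigma,\sigma)$. This proves strict monotonicity, and $\sigma'=1$ gives $B_j(0)<A_j$.

Data processing gives $C(0)\le B_j(0)$. Two strictly decreasing functions of $\theta$ have positive covariance, so $m_{12}\ne m_1m_2$ and $C(0)>0$. For $\lambda<1$, Jensen's inequality gives $\int e^{-\mathrm{KL}}dG<\int e^{-\lambda\mathrm{KL}}dG\le\Phi(\lambda,1)$. Hence $B_j(0)<H$.

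For part 3, take $\lambda=1$ in $B_j$ and $C$. ∎

### A.2 The lower bound on the error

Revealing extra information can only reduce $e_n^*$. The resulting Bayes error is the integral of the smaller of the joint densities for $Z=1$ and $Z=0$. We use the theorem of Chernoff (1952) in its weighted form: for mutually absolutely continuous laws $P,Q$,

$$\int\min(e^{-n\alpha}P^n,e^{-n\beta}Q^n)\approx\min_{0\le\lambda\le1}\Big(e^{-\lambda\alpha-(1-\lambda)\beta}\int P^\lambda Q^{1-\lambda}\Big)^n.\tag{1}$$

**The terms $B_j$ and $C$.** Let $r<\infty$, $v=1/p$ and $\varepsilon>0$. By assumption 2, for large $n$ at least $\max(2,v^{-d})$ atoms have weights in $[v^{1+\varepsilon},v]$. Any two of them are both unused by columns $3,\dots,p$ with probability at least $(1-2/p)^p$. So, with probability bounded below, a fixed fraction of these pairs is unused.

Reveal $c_3,\dots,c_p$, the latent vectors they use, and $\theta_1$. The other vectors remain i.i.d. On the event just described, and up to constants, the conditional densities of the first two columns jointly with $Z=1$ and $Z=0$ are at least

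$$v^{2-d+2\varepsilon}m_{12}+K_{1,1}K_{2,1}\qquad\text{and}\qquad v^{2-2d+2\varepsilon}m_1m_2+v^{1-d+\varepsilon}m_1K_{2,1}.$$

Compare first terms with first terms, and second terms with second terms. By (1), letting $\varepsilon\to0$, we get $e_n^*\gtrsim e^{-nC(r)}$ and $e_n^*\gtrsim e^{-nB_1(r)}$. The term $B_2$ is symmetric.

**The terms $A_j$.** Reveal all latent vectors. Keeping only the case where the other column belongs to atom 1 gives

$$e_n^*\ge w_1^2\,\mathbb E\int\min(K_{j,1},f_{j,-1}).\tag{2}$$

For $d\le\frac12$, use $f_{j,-1}\ge w_2K_{j,2}$ and (1). By symmetry the optimal $\lambda$ is $\frac12$, which yields $A_j$.

For $d>\frac12$, let $\lambda\in(0,d]$ attain $A_j$. Define the probability law

$$Q(dx,d\theta,d\theta')=e^{A_j}K(x\mid\theta)^{1-\lambda}m_d(x)^{\lambda-d}K(x\mid\theta')^d\,dx\,dG(\theta)\,dG(\theta').$$

Put $U=\log\{K(x\mid\theta)/m_d(x)\}$, and define $U'$ likewise from $\theta'$. Both have exponential moments near zero under $Q$. For the upper tail of $U'$, use the Hölder bound $\int K^{d+\eta}dG\le m_d^{d+\eta}(m/m_d)^{\eta/(1-d)}$. The other tails follow from monotonicity of $m_s$.

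Let $u,u'$ be their means. Optimality of $\lambda$ gives $u\ge0$ and $(d-\lambda)u=0$. Also $u'\ge u$. If $\lambda<d$, this holds because $d\,u'$ is an average Kullback–Leibler divergence and $u=0$. If $\lambda=d$, it holds because $u'-u=\psi'(d)/\psi(d)\ge0$.

Call $(x,\theta_1)$ typical if $|\sum_iU_i-nu|\le n^{2/3}$ and $Q^n(|\sum_iU_i'-nu'|\le n^{2/3}\mid x)\ge\frac12$. The typical pairs have $Q^n$-probability tending to one.

Fix a typical pair. At least $e^{dn(u'-u)}$ atoms $l\ge2$ have $w_l\ge e^{-n(u'-u+\varepsilon/2)}$. Since $Q(d\theta'\mid x)=e^{dU'}dG$, each of them independently satisfies $|\sum_iU'_i-nu'|\le n^{2/3}$ with probability $\gtrsim e^{-dnu'}$. One success implies $f_{j,-1}(x)\ge e^{-\varepsilon n}K_{j,1}(x)$, and a success occurs with probability $\gtrsim e^{-dnu}$.

Under $K_{j,1}(x)\,dx\,dG^n$, the typical pairs have mass $\approx e^{-nA_j+\lambda nu}$. So (2) is $\gtrsim e^{-\varepsilon n-nA_j-(d-\lambda)nu}=e^{-\varepsilon n-nA_j}$. ∎

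### A.3 Reduction to finite alphabets

Fix a nondegenerate $G_0$, an index $d_0$ and a small $\varepsilon>0$. Cut each sample space into finitely many intervals and record only the interval of each entry. With a small probability $\eta$, first replace the entry by an independent draw from $m_t$, computed under $G_0$.

Let the partitions be refined and let $\eta\to0$. By martingale convergence, the processed ratio $K_t/m_t$ tends to the original one in $L^1(m_t\otimes G_0)$. Hence $m_{12}/(m_1m_2)$ converges in $L^1$. For fixed $\lambda$, the integrals $\Phi_j$ converge by bounded convergence, jointly with their second argument. Lower semicontinuity of KL and Fatou's lemma show that $H$ does not drop in the limit.

We can therefore fix the processing, and a number $s\in(d_0,1)$ as close to $d_0$ as we wish, with the following property. The exponents computed from the processed kernels, with $s$ in place of $d$, are at least the original ones minus $\varepsilon$, on any prescribed bounded range of $r$. We take $s<\frac12$ if $d_0<\frac12$.

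From now on all kernels are the processed ones. Identify $[-\infty,\infty]$ with $[0,1]$. The kernels are then continuous, bounded away from zero, and injective in $\theta$.

### A.4 The envelope of a mixture

Fix a data type. For $z,\theta\in[0,1]^n$ let $K_z=K(\cdot\mid z)$, $D(z,\theta)=\mathrm{KL}(K_z\|K_\theta)$ and $\Delta(z,\theta)=n^{-1}\sum_i|z_i-\theta_i|$. Define the *envelope* and the *background* by

$$M_F(z)=\max_lw_le^{-D(z,\theta_l)},\qquad b_s(z)=\exp\sum_yK_z(y)\log\frac{m_s(y)}{K_z(y)}.$$

Compactness gives two properties, uniformly in $G$.

- If $\Delta(z,z')\le\delta$, then passing from $z$ to $z'$ changes $\log K_z(y)$, $D(z,\theta)$ and $\log b_s(z)$ by at most $n\omega(\delta)$, where $\omega(0+)=0$.
- If $\Delta(z,\theta)\ge\delta$, then $D(z,\theta)\ge c(\delta)n$ with $c(\delta)>0$.

Put $\Lambda=e^{n/\log n}$ and $\ell=\lceil\log^3n\rceil$. Choose a grid $\Theta_n\subset[0,1]$ of polynomial size such that rounding to it changes each one-letter log kernel by at most $1/(2n)$.

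Let $\mathcal Q_J$ consist of the sums of at most $J$ functions $2^iK_z$ with $z\in\Theta_n^n$ and $|i|\le n^2$. Any sum of $J$ terms $w_lK_l$ with $w_l\ge2^{-n^2}$ has a *rounding* in $\mathcal Q_J$ that is pointwise within a factor 4 of it.

Let $T_0(z)$ be the set of $y$ for which $\log K_z(y)$ and the count of each letter are within $n^{2/3}$ of their $K_z$-means. Then $K_z(T_0(z))\to1$. On $T_0(z)$ we have $m_s\le\Lambda b_s(z)K_z$ for every $G$, and likewise with $1$ in place of $s$.

Let $\mathcal T_J$ consist of the sets $\{q\le q'\}$ and $\{q\le q'\}\cap T_0(z)$, with $q,q'\in\mathcal Q_J$ and $z\in\Theta_n^n$. Then $\log|\mathcal T_J|=O(Jn\log n)$.

Given $F$, the columns of one type among $3,\dots,p$ are i.i.d. from $f$. Let $\hat f$ be their empirical law, and put $\rho_J=\kappa Jn\log n/p$ with $\kappa$ large. By the multiplicative Chernoff bound, outside a negligible event, $\hat f(T)\le2f(T)+\rho_J$ and $f(T)\le2\hat f(T)+\rho_J$ for all $J$ and all $T\in\mathcal T_J$.

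A posterior draw $F'$ has the same joint law with these columns as $F$ has. So, outside a negligible event,

$$f(T)\le4f'(T)+3\rho_J\quad\text{and}\quad f'(T)\le4f(T)+3\rho_J\qquad(T\in\mathcal T_J).\tag{3}$$

We work in two settings.

- **(I)** The weights are arbitrary. Put $b=b_1$, $J=\ell$ and $h=1/p$.
- **(II)** $\sum w_k^s\le\Lambda$ and $\log p=O(n)$. Put $b=b_s$, $J=\lceil\Lambda p^s\rceil$ and $h=p^{s-1}$.

In both settings $\rho_J\lesssim h$. In (II), let $f^\flat$ be the part of $f$ with weights above $1/p$. It has at most $J$ terms, and the rest has mass at most $\Lambda h$.

**Lemma A.1.** Outside a negligible event, every $z\in\Theta_n^n$ has a set $T\in\mathcal T_J$ with $K_z(T)\ge\frac12$ and

$$f(T)\lesssim\max\{M_F(z),b(z)\}\ \text{ in (I)},\qquad f(T)\lesssim\max\{M_F(z),b(z),h\}\ \text{ in (II)}.$$

**Proof.** Condition on $(G,w)$ and write $T_0=T_0(z)$. Define

$$\begin{aligned}
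\text{(I)}\quad&u_0=\Lambda^2b(z),&\xi_l&=\min\{1,\ w_lK_l(T_0)/u_0\};\\
\text{(II)}\quad&u_0=\Lambda^{4/s}b(z),&\xi_l&=\min\Big\{1,\ n\sum_{y\in T_0}\min\big(w_lK_l(y)/u_0,\,K_z(y)\big)\Big\}.
\end{aligned}$$

The $\xi_l$ are independent, and $\sum_l\mathbb E\xi_l\le1/\Lambda$. In (I) this follows from $\mathbb EK_l=m$. In (II) it follows from $\min(a,a')\le a^sa'^{1-s}$ and $\mathbb EK_l^s=m_s^s$.

Chernoff's bound gives $P(\sum\xi_l\ge\ell)\le(e/(\ell\Lambda))^\ell\le e^{-n\log^2n}$. This remains negligible after a union bound over $z$. So assume $\sum\xi_l<\ell$.

Call $l$ exceptional if $\xi_l=1$. There are fewer than $\ell$ such atoms; let $f^{\rm ex}$ be their part of $f$. Under $K_z$, the variable $\log(w_lK_l/K_z)$ has mean at most $\log M_F(z)$. Hoeffding's inequality therefore gives

$$K_z\{f^{\rm ex}\le\ell\Lambda M_F(z)K_z\}\to1.$$

Put $u=\ell\Lambda M_F(z)+u_0$, and let $\bar u\in[4u,8u)$ be a power of two.

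In (I), take $T=T_0\cap\{q\le\bar uK_z\}$, where $q$ is the rounding of $f^{\rm ex}$. Then $K_z(T)\to1$ and $f(T)\le32u+\ell u_0$.

In (II), subadditivity of the minimum gives $K_z(T_0\cap\{f-f^{\rm ex}>u_0K_z\})\le\ell/n$. Thus $K_z\{f\le uK_z\}\to1$. Take $T=\{q\le\bar uK_z\}$, where $q$ is the rounding of $f^\flat$. Then $K_z(T)\to1$ and $f(T)\le32u+\Lambda h$. ∎

**Lemma A.2 (matching).** Suppose that (3) holds, and that the conclusion of Lemma A.1 holds for both $F$ and $F'$. Put $\bar b=\max(b,b',h)$, where $b'$ is the background of $F'$, and fix $\alpha>0$. Then each atom $k$ of $F$ with

$$w_k\ge e^{\alpha n}\max\{M_{F\setminus k}(\theta_k),\bar b(\theta_k)\}\tag{4}$$

has a *partner* $l$ in $F'$ with $\Delta(\theta_k,\theta_l')=o(1)$ and $w'_l\approx w_k$. Consequently $w_kK_{j,k}\approx w'_lK'_{j,l}$ pointwise, for every data type. No other atom of $F$ stands in this relation to $l$.

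**Proof.** If $K_z(T)\ge\frac12$, Chebyshev's inequality for $\log(K_\theta/K_z)$ gives $K_\theta(T)\gtrsim e^{-D(z,\theta)}$. Hence $f(T)\gtrsim M_F(z)$. Take the set $T$ supplied by Lemma A.1 for $F'$ and apply (3). Rounding $z$ costs only a constant factor. By symmetry,

$$M_F\lesssim\max(M_{F'},\bar b)\quad\text{and}\quad M_{F'}\lesssim\max(M_F,\bar b)\qquad\text{on }[0,1]^n.$$

Let $l$ attain $M_{F'}(\theta_k)$. The first inequality and (4) give $w'_le^{-D(\theta_k,\theta'_l)}\gtrsim w_k$.

Take any $\delta$ with $\omega(2\delta)<\alpha/2$. The second inequality and (4) give

$$M_{F'}(z)\lesssim w_k\max\{e^{-D(z,\theta_k)},e^{-\alpha n/2}\}\qquad\text{when }\Delta(z,\theta_k)\le2\delta.\tag{5}$$

Suppose that $\Delta(\theta_k,\theta'_l)>\delta$. Replace the coordinates of $\theta_k$ by those of $\theta_l'$, one at a time, until a point $z$ with $\delta\le\Delta(z,\theta_k)\le2\delta$ is reached. No replacement increases $D(\cdot,\theta_l')$, so $M_{F'}(z)\gtrsim w_k$. For large $n$ this contradicts (5).

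Since $\delta$ was arbitrary, $\Delta(\theta_k,\theta_l')=o(1)$. Taking $z=\theta'_l$ in (5) gives $w_l'\lesssim w_k$. A second atom of $F$ in the same relation to $l$ would violate (4). ∎

### A.5 Rules that attain the bounds

Let $W$ be the Wasserstein-1 distance on $[0,1]$, and let $V$ be a small $W$-ball about $G_0$. We choose it so that on $V$ the exponents change by at most $\varepsilon$, and the one-letter functions $m_j,m_{j,s},m_{12}$ change by a factor of at most $e^{\varepsilon/2}$. Put

$$\mathcal U_n=\{G\in V,\ \textstyle\sum w_k^s\le\Lambda\}\ \text{ if }r>0,\qquad\mathcal U_n=\{G\in V\}\ \text{ if }r=0.$$

**Proposition A.3.** Under any law of $(G,w)$ carried by $\mathcal U_n$, some rule has error at most $\exp\{-n\underline E(r)+\kappa\varepsilon n+o(n)\}$. Here $\underline E$ is evaluated at $(G_0,d_0)$, the constant $\kappa$ does not depend on $\varepsilon$, and the bound is uniform over such laws.

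A point mass at $(G_0,w)$ gives the upper bound on $e_n^*$ in Theorem 4.1, because weights of index $d_0$ satisfy $\sum w_k^s<\infty$.

**Proof.** In this proof, $\lesssim$ may also hide a factor $e^{\kappa\varepsilon n}$. The functions $m_j,m_{12}$ in the rules are computed under $G_0$.

If $r=0$, declare $Z=1$ when $m_{12}\ge m_1m_2$. Its error is $\lesssim e^{-nC(0)}$ by the Chernoff bound. If $r=\infty$, discard columns so that $r=r_*$. So let $0<r<\infty$.

Draw $F'$ from the conditional law of $F$ given columns $3,\dots,p$. Then $F'$ has the law of $F$, and given $F$ it is independent of columns 1 and 2 and their allocations. We ignore the negligible events of A.4.

For (a) and (c), use setting (II) with the type of column 1, and take $r'=(1-s)r-2\varepsilon$. For (b), use setting (I) with the type attaining $H$, and any $r'\le r-2\varepsilon$. Put $v=e^{-r'n}$, so that $v\ge e^{\varepsilon n}h$.

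Call an atom *heavy* if $w_k>v$, and *light* otherwise. Call a heavy atom *isolated* if

$$w_k\ge e^{2\varepsilon n}Y_k,\qquad Y_k=\max\{M_{F\setminus k}(\theta_k),b(\theta_k)\}.$$

Use the same terms for $F'$. By Lemma A.2, isolated atoms of either mixture have distinct partners in the other.

*Step 1: moment bounds.* For $\lambda\le\sigma=\max(s,\frac12)$, Jensen's inequality and subadditivity give

$$\mathbb Ef_{j,-k}^\lambda\le\Big(\sum_lw_l^\sigma\,\mathbb EK_{j,l}^\sigma\Big)^{\lambda/\sigma}\lesssim m_{j,\sigma}^\lambda.\tag{6}$$

Using $\min(a,a')\le a^{1-\lambda}a'^\lambda$, we obtain

$$\mathbb E\sum_kw_k\sum_x\min(w_kK_{j,k},f_{j,-k})\lesssim e^{-nA_j},\tag{7}$$

$$\mathbb E\sum_x\min(K_{j,1},v^{1-s}m_j)\lesssim e^{-nB_j(r')}.\tag{8}$$

Let $\mathcal H=\{k:w_k>e^{-\varepsilon n}v\}$, so that $|\mathcal H|\lesssim v^{-s}$. Put $\tilde f_j=\sum_{k\in\mathcal H}w_kK_{j,k}+v^{1-s}m_j$. We claim that

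$$\mathbb E\sum_{x_1,x_2}\min(v^{2-s}m_{12},\tilde f_1\tilde f_2)\lesssim e^{-nE(r')}.\tag{9}$$

The part $v^{2-2s}m_1m_2$ of the product contributes $\lesssim e^{-nC(r')}$. After summation over $x_2$, the part $w_kK_{1,k}\tilde f_2$ contributes at most $\sum_x\min(v^{2-s}m_1,2w_kK_{1,k})$. The $\theta_k$ are identically distributed, so the expected sum over $k\in\mathcal H$ is at most $\mathbb E\sum_x\min(|\mathcal H|v^{2-s}m_1,2K_{1,1})$. This is covered by (8). The remaining part is bounded in the same way with the columns exchanged, which proves (9).

For $i=1,2$, let $R_i$ be the sum of $w_k^i$ over the heavy atoms that are not isolated. In setting (II), Jensen's inequality gives $Y_k^\lambda\le\sum_xK_k^{1-\lambda}(f_{-k}^\lambda+m_\sigma^\lambda)$. Also $R_i\lesssim\sum_kw_k^{i-\lambda}Y_k^\lambda$. By (6),

$$\mathbb ER_2\lesssim e^{-nA_1},\qquad\text{and}\qquad\mathbb ER_1\lesssim e^{-nA_1}\ \text{ if }s<\tfrac12.\tag{10}$$

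The second bound uses $\lambda=\frac12$ and $\sum w_k^{1/2}\le\Lambda$.

In setting (I), Hölder's inequality gives $\mathbb Ee^{-D(z,\theta_l)}\le b_1(z)$. Hence $\mathbb EY_k\lesssim e^{-nH}$. There are $\lesssim v^{-s}$ heavy atoms, so

$$\mathbb ER_2\le\mathbb ER_1\lesssim e^{-n(H-sr')}.\tag{11}$$

*Step 2: the rules.* Given reference functions $g_1,g_2$, an isolated atom $l$ of $F'$ *claims* the pair if $2w'_lK'_{j,l}(x_j)\ge g_j(x_j)$ for $j=1,2$.

- **Rule 1**, for (a). Take $g_j=f'_j$. Declare $Z=1$ if the pair is claimed.
- **Rule 2**, for (b) and (c). Take $g_j=\sum_{l\text{ isolated}}w_l'K'_{j,l}+v^{1-s}m_j$. Declare $Z=1$ if the pair is claimed, or if $v^{2-s}m_{12}\ge g_1g_2$.

*Step 3: errors when $c_1=c_2=k$.* There are three cases.

First, suppose that $k$ is the partner of an isolated atom $l$ of $F'$. An error requires $w'_lK'_{j,l}<g_j-w_l'K'_{j,l}$ at $x_j$ for some $j$. Replace the density of atom $k$ by that of $l$, and apply (7) and (8) to $F'$. The total is $\lesssim e^{-nE_\infty}$ for Rule 1 and $\lesssim e^{-nE(r')}$ for Rule 2.

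Second, suppose that $k$ is not such a partner and $w_k>e^{\varepsilon n}v$. Either $k$ is not isolated, or its own partner is heavy and not isolated. These atoms contribute $\lesssim\mathbb ER_2$.

Third, suppose that $k$ is not such a partner and $w_k\le e^{\varepsilon n}v$. Atoms of this size satisfy $\sum w_k^2\lesssim v^{2-s}\le v$, which suffices for Rule 1. For Rule 2, $g_j$ is $\lesssim\tilde f_j$ with atom $k$ omitted, and this bound does not involve $\theta_k$. Integrate out $\theta_k$, then restore the omitted term. The contribution is

$$\lesssim\mathbb E\sum v^{2-s}m_{12}\,1\{v^{2-s}m_{12}\lesssim\tilde f_1\tilde f_2\},$$

which is covered by (9).

*Step 4: errors of Rule 1 when $c_1\ne c_2$.* Let $q,q'$ be the roundings of $f_j^\flat,f_j'^\flat$, and put $T_j=\{256q'\le q\}$. On $T_j$ we have $f_j'^\flat\le f_j/16$. Thus (3) gives $f_j(T_j)\le f_j(T_j)/4+4\Lambda h+3\rho_J$, so $f_j(T_j)\lesssim h$. Outside $T_j$ we have $f_j^\flat\lesssim f'_j$.

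Discard the events $x_j\in T_j$ and $w_{c_j}\le1/p$, at a cost $\lesssim h$. If the pair is claimed, the partner $k$ of the claiming atom satisfies $w_kK_{j,k}(x_j)\gtrsim f^\flat_j(x_j)$ for both $j$. Given $F$, the probability that this inequality holds with $c_j\ne k$ and $w_{c_j}>1/p$ is

$$\lesssim\sum_x\min(w_kK_{j,k},f_{j,-k})\le w_k.$$

The probability that $c_j=k$ is $w_k$. The two columns are independent given $F$, and at least one has $c_j\ne k$. Summing over $k$ gives (7). Rule 1 therefore has error $\lesssim e^{-nE_\infty}+v$, which proves (a).

*Step 5: errors of Rule 2 when $c_1\ne c_2$.* At a cost $2\mathbb ER_1$, assume that each $c_j$ is isolated or light. Let $f_j^{\rm iso}$ and $f_j^{\rm hv}$ be the isolated and heavy parts of $f_j$. Matching gives

$$g_j\gtrsim f_j^{\rm iso}+v^{1-s}m_j.\tag{12}$$

The light atoms have total weight $\lesssim v^{1-s}$, and $f_j^{\rm hv}$ does not depend on their latent vectors.

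Suppose that the pair is claimed by an atom with partner $k$. Then $w_kK_{j,k}(x_j)$ is $\gtrsim$ the right side of (12). The isolated choices of $c_j\ne k$ contribute a factor $\lesssim\sum_x\min(w_kK_{j,k},f^{\rm hv}_{j,-k})$.

Apply this bound first, and then integrate out the latent vector of each light $c_j\ne k$. These vectors are independent because $c_1\ne c_2$. The light choices contribute a factor $\lesssim\sum_x\min(w_kK_{j,k},v^{1-s}m_j)$.

Both factors are $\lesssim w_k$, as is the factor for $c_j=k$. Since at least one $c_j$ differs from $k$, the sum over $k$ is covered by (7) and (8).

Suppose instead that $v^{2-s}m_{12}\ge g_1g_2$. In (12), keep the first term if $c_j$ is isolated and the second if it is light. Sum over the isolated columns using $a\,1\{a\lesssim a'\}\lesssim\min(a,a')$, and enlarge $f_j^{\rm iso}$ to $f_j^{\rm hv}$. Then integrate out the light latent vectors. Each of the four resulting terms is $\lesssim$ the left side of (9).

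Rule 2 thus has error $\lesssim e^{-nE(r')}+\mathbb ER_1$. Now (11) gives (b) and (10) gives (c). ∎

### A.6 The posterior with unknown $G$ and $d$

Let $(d,F,Z)$ and the data come from the full prior. Let $(d',F',Z')$ be a posterior draw given all the data. We show that $F'\in\mathcal U_n$, apart from a sufficiently small probability, whenever $(G,d)$ is near $(G_0,d_0)$. We use setting (I) with any one type.

*Constants.* Put $I(G)=\int\mathrm{KL}(K_\theta\|m)\,dG$ and $c_0=I(G_0)/2>0$. Shrink $V$ to a radius $4\gamma$ such that $I\ge c_0$ within distance $5\gamma$ of $G_0$, and $\inf_z\int|\theta-z|\,dG_0\ge6\gamma$.

Let $\hat G_z$ be the empirical law of the coordinates of $z$. The mixture minimizes the average KL divergence. Hence, whichever law is used to compute $b_1$,

$$b_1(z)\le e^{-nI(\hat G_z)}.\tag{13}$$

Choose $a>0$ with $2a<\min\{\gamma^2,c(\gamma),c_0\}$, and also $2a<r$ if $r>0$. Fix $d_0<d_1<d_2<d_3<s$.

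Call atom $k$ *good* if $W(\hat G_{\theta_k},G)\le\gamma$, and $\Delta(\theta_k,\theta_l)>\gamma$ for every $l\ne k$ with $w_l\ge e^{-2an}$. For $G\in V$ and large $n$,

$$P(\text{fewer than }N/2\text{ of atoms }1,\dots,N\text{ are good}\mid G,w)\le3\cdot2^Ne^{-\gamma^2nN/6}.\tag{14}$$

To see this, distinguish three failures: of the empirical law, against an index $l<k$, and against an index $l>k$. The first has probability at most $2e^{-2\gamma^2n}$, by the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality. Given the earlier atoms, the second has probability at most $e^{2an-2\gamma^2n}$, by Hoeffding's inequality. Given the later atoms, the third obeys the same bound. One kind of failure must occur at least $N/6$ times, and (14) follows.

Let $N$ be a large even constant. For $i\ge1$ define

$$\mathcal V_i=\{W(G,G_0)<\gamma,\ d<d_1,\ w_N\ge1/i,\ \textstyle\sum w_k^{d_1}\le i\}.$$

We work on $\mathcal V_i$. Every exceptional event below is negligible or has probability $\lesssim e^{-cNn}$, with $c$ independent of $N$ and $i$. We choose $N$ so that $cN>E_\infty$.

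*Step 1: $G'\in V$.* By (14), at least $N/2$ of the first $N$ atoms of $F$ are good. For such an atom $k$, apply Lemma A.1 to $F'$ at the rounding $z$ of $\theta_k$. The resulting set has $f(T)\ge1/(4i)$.

Assumption 4 gives $\rho_\ell\to0$, so $f'(T)$ is bounded away from zero by (3). Since $b'(z)\lesssim e^{-c_0n}$ by (13), we get $M_{F'}(z)\gtrsim1$. Thus $F'$ has an atom of weight $e^{-o(n)}$ at distance $o(1)$ from $\theta_k$.

These $N/2$ atoms of $F'$ are distinct, and their empirical laws lie within $3\gamma$ of $G_0$. Only $e^{o(n)}$ atoms can have such weights. If $G'\notin V$, the DKW inequality bounds the prior probability of this configuration by $(e^{o(n)-2\gamma^2n})^{N/2}$. This completes the case $r=0$.

*Step 2: $d'<d_3$ when $r>0$.* Put $N'=\lceil e^{ad_2n}\rceil$, and suppose that $w'_{N'}\ge e^{-an}$. By (14), half of the first $N'$ atoms of $F'$ are good. By (13) and the choice of $a$, they satisfy (4) with $\alpha=a$.

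Lemma A.2 then gives $N'/2$ distinct atoms of $F$ with weights $\gtrsim e^{-an}$. On $\mathcal V_i$ there are only $\lesssim e^{ad_1n}$ such atoms, a contradiction. Together with Step 1, this shows that

$$w'_{N'}/w'_{N/2}\lesssim e^{-an}.\tag{15}$$

We use the following facts from Pitman and Yor (1997). For mass parameter zero, the weights are proportional to $\zeta_k^{-1/d}$, where $\zeta_k$ are the arrival times of a unit Poisson process. For mass $M_1$, their law has density proportional to $S^{-M_1}$ with respect to that law, where $S$ is positive $d$-stable and $\mathbb ES^{-q}=\Gamma(1+q/d)/\Gamma(1+q)$. This density is bounded in $L^2$, uniformly over $d\in[d_3,1)$.

The ratio $\zeta_{N/2}/\zeta_{N'}$ is a uniform order statistic, so $P(\zeta_{N/2}/\zeta_{N'}\le x)\le(N'x)^{N/2}$. By Cauchy–Schwarz, (15) together with $d'\ge d_3$ has probability $\lesssim e^{-a(d_3-d_2)nN/4}$.

*Step 3: the weights.* For exponents $a_1,\dots,a_j>d$, the PDP moment formula (Handa, 2009) reads

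$$\mathbb E\sum_{k_1,\dots,k_j\text{ distinct}}\prod_{u=1}^jw_{k_u}^{a_u}=\frac{\Gamma(M_1)}{\Gamma(M_1+\sum a_u)}\prod_{u=1}^j\frac{(M_1+(u-1)d)\,\Gamma(a_u-d)}{\Gamma(1-d)}.$$

Expanding over set partitions gives $\mathbb E(\sum w_k^s)^n\le e^{O(n\log n)}$, uniformly in $d\le d_3$. By Markov's inequality, the event $\{d'<d_3,\ \sum w_k'^s>\Lambda\}$ is negligible. Hence $P(\mathcal V_i,\ F'\notin\mathcal U_n)\lesssim e^{-nE_\infty}$.

*Step 4: conclusion.* Let $\hat Z$ be the rule of Proposition A.3 for the prior conditioned on $\mathcal U_n$. For large $n$ we have $\mathcal V_i\subset\mathcal U_n$. If $Z\ne Z'$, then $\hat Z$ differs from one of them. Exchangeability therefore gives

$$\int_{\mathcal V_i}e_n\,d\Pi=P(\mathcal V_i,\ Z\ne Z')\le P(\mathcal V_i,\ F'\notin\mathcal U_n)+2P(F\in\mathcal U_n,\ \hat Z\ne Z),$$

where $\Pi$ is the prior. The right side is $\lesssim e^{-n\underline E(r)+\kappa\varepsilon n}$, with $\underline E$ evaluated at $(G_0,d_0)$.

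Fix a rational $\beta$ below this value of $\underline E(r)$, and take $\varepsilon$ small. By Markov's inequality and the Borel–Cantelli lemma, $e_n\le e^{-n\beta}$ eventually, almost everywhere on $\bigcup_i\mathcal V_i$. Up to a null set, this union is $\{W(G,G_0)<\gamma,\ d<d_1\}$, an open neighbourhood of $(G_0,d_0)$.

Countably many such neighbourhoods cover $\{(G,d):\underline E(r)>\beta\}$. A union over rational $\beta$ gives the upper bound on $e_n$ in Theorem 4.1. The lower bound follows from A.2 and $e_n\ge e_n^*$. ∎
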